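\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage{fullpage}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\F}{\mathcal{F}}

\title{A Short Proof of Strong Consistency and Convergence Rates for Truncated Wavelet Least Squares in Additive Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An additive regression function can be estimated from a random design by fitting periodic scaling functions of level $J$ by least squares and truncating the fit at height $\beta_n$. Schnaidt Grez and Vidakovic (2018) obtained strong $\mathbb{L}_2$ consistency and convergence rates for this estimator from Vapnik--Chervonenkis theory.

\medskip

We derive both conclusions from one inequality for finite-dimensional spaces of functions. Its proof takes about a page and uses Jensen's inequality and the determinant of a rank-one update. No covering numbers, symmetrization or matrix concentration are needed.

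\medskip

For an iid design with a density, bounded components and independent centered noise of finite variance, we obtain strong consistency when $J\to\infty$, $\beta_n\to\infty$ and $\beta_n^2(2^J+\log n)=o(n)$, under the usual decay and moment conditions on the wavelet. If also $\beta_n$ bounds the regression function and the components have smooth periodic extensions, the original risk bound holds without its logarithmic factor. An example shows that this bound requires the periodic reading of smoothness.
\end{abstract}

\section{Introduction}

In an additive model, the mean of a response $Y$ given a predictor $\X\in[0,1]^p$ is a sum of $p$ unknown functions of one variable. A direct way to estimate the sum is to expand each term in a wavelet basis and fit the coefficients by least squares. The error of the fit at the design points is easy to compute. The difficulty is to control the error at a new point, because the design matrix may be badly conditioned.

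Schnaidt Grez and Vidakovic (2018) \cite{SV} studied this fit, taken at level $J(n)$ and truncated to $[-\beta_n,\beta_n]$. Their main result is that it converges in $\mathbb{L}_2$, almost surely and in mean, when $J(n)\to\infty$ and
\begin{equation}\label{old}
\beta_n\to\infty,\qquad \frac{2^{J(n)}\beta_n^4\log\beta_n}{n}\to0,\qquad \frac{n^{1-\delta}}{\beta_n^4}\to\infty\quad\text{for some }\delta>0
\end{equation}
(their Theorem 1), and that for smooth components and a suitable level it attains the one-dimensional rate up to logarithms (their Theorems 2 and 3).

In this paper we give a short proof of these three theorems. We show that on any $d$-dimensional space of functions, under any distribution, the empirical mean of $g^2$ is at least a prescribed fraction of the true mean of $\min\{g^2,b^2\}$, up to an error of order $b^2d/n$ with an exponential tail (Lemma 1). Taking for $g$ the residual of the fit gives strong consistency. Taking for $g$ the error of the fit gives the rates.

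The earlier techniques closest to ours are the following.

\begin{enumerate}[(i)]
\item \textbf{Covering numbers.} The proof in \cite{SV} follows Theorems 10.3 and 11.3 of Gy\"orfi et al.\ (2002) \cite{GKKW}; see also Pollard (1984) \cite{Pollard} and Lugosi and Zeger (1995) \cite{LZ}. It quotes six results: two uniform deviation inequalities, a comparison of covering and packing numbers, a packing bound in terms of VC dimension, a bound on that dimension, and a criterion for consistency. This is the only earlier route we know to almost sure convergence in the whole range (\ref{old}). We use none of the six. From \cite{GKKW} we keep the idea of truncating the response and the elementary fixed-design calculation.

\item \textbf{Matrix concentration.} Cohen et al.\ (2013) \cite{CDL} and Belloni et al.\ (2015) \cite{BCCK} show that the Gram matrix is close to its mean. Their conditions require $n$ to be at least of order $d\log d$. They do not cover (\ref{old}), which allows $2^{J(n)}\asymp n/\log\log n$.

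\item \textbf{Leave-one-out arguments.} Building on Forster and Warmuth (2002) \cite{FW}, Mourtada, Va\v{s}kevi\v{c}ius and Zhivotovskiy (2021) \cite{MVZ} proved that least squares truncated at $\beta$ has expected excess risk at most $8\beta^2d/(n+1)$ when $\E[Y^2\mid\X]\le\beta^2$. The removal of the logarithm in expectation is therefore due to them, with better constants than ours, and their proof of that bound is also short. It does not give almost sure convergence, since the probabilities it yields through Markov's inequality are not summable. We borrow from these papers the averaging of leverages over an exchangeable sample.

\item \textbf{Gaussian smoothing.} Replacing a supremum by a Gaussian integral is the PAC-Bayesian device of Langford and Shawe-Taylor (2002) \cite{LS} and Audibert and Catoni (2011) \cite{AC}. Oliveira (2016) \cite{Oliveira} and Mourtada (2022) \cite{Mourtada} used such smoothing to bound sample covariance matrices from below, under moment or small-ball assumptions. Part 1 of our proof of Lemma 1 is this change of measure. For data-dependent priors see Rivasplata et al.\ (2020) \cite{RKSS}.
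\end{enumerate}

The step that we have not found in earlier work is the recursion (\ref{recursion}). We smooth with the Gaussian density defined by the \emph{empirical} quadratic form, and apply the leave-one-out argument to that density rather than to the estimator. The resulting inequality can be iterated, which produces an exponential moment with no assumption on the distribution. Comparing a sample with a fixed fraction of itself in this way is modelled on the random sampling arguments of Clarkson and Shor (1989) \cite{CS} and Chazelle and Friedman (1990) \cite{CF}.

\subsection{About the Periodic Wavelet Spaces}\label{wavelets}

Throughout, $\phi$ is a real scaling function with orthonormal integer translates and a two-scale equation, and $\psi$ is the associated wavelet. For some integer $N\ge1$ and some bounded non-increasing $\Phi$, we assume
\begin{equation}\label{wav}
|\phi(u)|\le\Phi(|u|)\ \text{a.e.},\qquad \int(1+|u|^{N+1})\Phi(|u|)\,du<\infty,\qquad \int u^l\psi(u)\,du=0\quad(0\le l\le N).
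\end{equation}
All of these conditions are among those of \cite[Theorem 1]{SV}. Put $\gamma=N+1$ and
\[
\phi_{Jk}(x)=2^{J/2}\phi(2^Jx-k),\qquad \phi^{per}_{Jk}(x)=\sum_{l\in\mathbb{Z}}\phi_{Jk}(x-l),\qquad V_J=\operatorname{span}\{\phi^{per}_{Jk}:0\le k<2^J\}.
\]
We use two standard facts, recalled in Appendix \ref{previous}. First, the spaces $V_J$ increase with $J$ and contain the constants. Second, if $f\in W_\infty^{\gamma}(\R)$ has period one, there is a constant $C(f)>0$ such that
\begin{equation}\label{approx}
\inf_{v\in V_J}\|v-f\|_\infty\le C(f)\,2^{-\gamma J},\qquad J\ge0.
\end{equation}
If $\nu$ is a probability measure on $[0,1]$ with a density, smooth periodic functions are dense in $\mathbb{L}_2(\nu)$. By (\ref{approx}), so is $\bigcup_JV_J$.

\section{The Additive Regression Model}\label{model}

Let $(\X,Y),(\X_1,Y_1),(\X_2,Y_2),\dots$ be iid, with $\X\in[0,1]^p$ and
\[
Y=f_A(\X)+\sigma\epsilon,\qquad f_A(\x)=\sum_{j=1}^pf_j(x_j).
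\]
Here $\epsilon$ is independent of $\X$, $\E\epsilon=0$, $\E\epsilon^2=1$ and $0<\sigma<\infty$. An intercept can be absorbed in $f_1$. Let $\mu$ be the law of $\X$, and write $\|f\|^2=\int f^2d\mu$ and $\|f\|_n^2=\frac1n\sum_{i=1}^nf(\X_i)^2$. We assume:

\begin{description}
\item[(H1)] The measure $\mu$ has a density.
\item[(H2)] Each $f_j$ is bounded.
\end{description}
For the rates only, we add:
\begin{description}
\item[(H3)] The periodic extension of each $f_j$ belongs to $W_\infty^\gamma(\R)$. We then put $C_2=\max_jC(f_j)$.
\end{description}

\subsubsection*{Remarks}
\begin{enumerate}[(i)]
\item In \cite{SV} smoothness is written in terms of $W_\infty^{\gamma}([0,1])$ and is used through the estimate (\ref{approx}). For the rates it has to be read periodically, as in (H3). Appendix \ref{periodic} shows that the risk bound is false otherwise. Our consistency theorem needs no smoothness, so it covers both readings.
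\item As in the proofs of \cite{SV}, errors are measured under the design law. That paper also assumes that the design density is bounded away from zero. In that case any measure with bounded density is at most a constant times $\mu$, and our results transfer to it up to that constant.
\end{enumerate}

\section{A Gaussian smoothing approach for the Wavelet-based Least Squares Estimator}

\subsection{Formulation of the estimator.}

Given deterministic sequences of integers $J(n)\ge0$ and heights $\beta_n>0$, let
\[
\F_n=\Big\{\x\mapsto\sum_{j=1}^pv_j(x_j):v_1,\dots,v_p\in V_{J(n)}\Big\}.
\]
This space is spanned by the $D_n=p\,2^{J(n)}$ functions $\phi^{per}_{J(n),k}(x_j)$. With $T_\beta a=\max\{-\beta,\min\{a,\beta\}\}$, the estimator is
\[
f_{J(n)}=T_{\beta_n}\hat f_{J(n)},\qquad \hat f_{J(n)}\in\mathop{\arg\min}_{f\in\F_n}\sum_{i=1}^n\big(Y_i-f(\X_i)\big)^2.
\]
Any measurable choice of minimizer is allowed, for example the one given by the Moore--Penrose inverse. We do not assume that the design matrix has full column rank. For $p\ge2$ it does not, because each of its $p$ blocks spans the constants.

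\subsection{Comparison of empirical and truncated norms.}

\subsubsection{Lemma 1}

Let $Z_1,\dots,Z_n$ be iid with an arbitrary law $P$, let $\mathcal{G}$ be the span of $d\ge1$ real measurable functions, and let $0<\eta\le\frac12$. There is a random variable $\Delta\ge0$ with $\E e^{\Delta}\le(e/\eta)^d$ such that, simultaneously for all $g\in\mathcal{G}$ and $b>0$,
\begin{equation}\label{key}
(1-\eta)^2\int\min\{g^2,b^2\}\,dP\le\frac1n\sum_{i=1}^ng(Z_i)^2+\frac{b^2\Delta}{\eta n}.
\end{equation}
In particular, by the inequalities of Jensen and Markov,
\begin{equation}\label{tail}
\E\Delta\le d\log(e/\eta),\qquad \mathbb{P}\{\Delta>d\log(e/\eta)+t\}\le e^{-t}\quad(t>0).
\end{equation}
The proof is given in Appendix \ref{pfL}.

\subsection{Strong consistency of the truncated estimator.}

\subsubsection{Theorem 1: Strong consistency}

In the setting of Sections \ref{wavelets} and \ref{model}, assume (H1), (H2) and
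\begin{equation}\label{new}
J(n)\to\infty,\qquad\beta_n\to\infty,\qquad\frac{\beta_n^2\,(2^{J(n)}+\log n)}{n}\to0.
\end{equation}
Then
\[
\|f_{J(n)}-f_A\|^2\to0\quad\text{almost surely},\qquad\text{and}\qquad\E\|f_{J(n)}-f_A\|^2\to0.
\]
The proof is given in Appendix \ref{pf1}.

\subsubsection*{Remarks and comments}
\begin{enumerate}[(i)]
\item This contains \cite[Theorem 1]{SV}. Indeed, under (\ref{old}) and for large $n$, we have $\beta_n^2\le\beta_n^4\log\beta_n$ and $\beta_n^2\log n\le\beta_n^4n^\delta$, so the last condition in (\ref{new}) holds.
\item The condition $J(n)\to\infty$ is not displayed in the statement in \cite{SV}, but it is assumed in Part 1 of the proof there. It cannot be dropped, since a fixed space does not approximate every $f_A$.
\item Because (\ref{key}) holds for all $b$ at once, the same proof gives the almost sure conclusion for data-dependent heights $\beta_n$ that satisfy (\ref{new}) almost surely.
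\end{enumerate}

\subsection{Convergence rate of the truncated estimator.}

\subsubsection{Theorem 2}

In the same setting, assume (H1), (H2) and $|f_A|\le\beta_n$ $\mu$-a.e. Then
\begin{equation}\label{oracle}
\E\|f_{J(n)}-f_A\|^2\le(4\sigma^2+110\beta_n^2)\frac{p\,2^{J(n)}}{n}+4\inf_{f\in\F_n}\|f-f_A\|^2.
\end{equation}
If (H3) holds as well, then
\begin{equation}\label{risk}
\E\|f_{J(n)}-f_A\|^2\le114\max\{\beta_n^2,\sigma^2\}\frac{p\,2^{J(n)}}{n}+4C_2^2p^2\,2^{-2\gamma J(n)}.
\end{equation}
The proof is given in Appendix \ref{pf2}. The bound (\ref{risk}) implies \cite[Theorem 2]{SV}, which has $\tilde C(\log n+1)$, with $\tilde C=4608\log12$, in place of $114$, and $8$ in place of $4$.

\subsection{Choice of the parameters $J(n)$ and $\beta_n$.}

\subsubsection{Theorem 3}

Assume (H1)--(H3) and $|f_A|\le\beta_n$ $\mu$-a.e. Let $a_n\ge228\,p\max\{\beta_n^2,\sigma^2\}/n$, put $x_n=(16\gamma C_2^2p^2/a_n)^{1/(2\gamma+1)}$, and suppose that $x_n\le2^{J(n)}\le2x_n$. Then
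\begin{equation}\label{rate}
\E\|f_{J(n)}-f_A\|^2\le\tfrac32\,(8C_2^2p^2)^{\frac1{2\gamma+1}}\,a_n^{\frac{2\gamma}{2\gamma+1}}.
\end{equation}

\begin{proof}
The two terms in (\ref{risk}) are at most $a_nx_n$ and $a_nx_n/(4\gamma)$. For $\gamma\ge2$ we have $(1+\frac1{4\gamma})(2\gamma)^{1/(2\gamma+1)}\le\frac98\,4^{1/5}<\frac32$.
\end{proof}

When $\beta_n\ge\sigma$ and $n\ge2$, two choices of $a_n$ are of interest.
\begin{enumerate}[(i)]
\item Take $a_n=\tilde Cp\beta_n^2(\log n+1)/n$. Since $\log n+1\le\frac52\log n$ and $\frac32\cdot\frac52\le2\gamma$, the bound (\ref{rate}) is at most
\[
(2\gamma\tilde Cp)^{\frac{2\gamma}{\gamma+1}}(8C_2^2p^2)^{\frac1{2\gamma+1}}\Big(\frac{\beta_n^2\log n}{n}\Big)^{\frac{2\gamma}{2\gamma+1}}.
\]
This is \cite[Theorem 3]{SV}. For $\beta_n=4\sigma\sqrt{\log n}$, the number $\log_2x_n$ is the level $J^*(n)$ chosen there, which we round up to an integer. Sub-Gaussian noise is not needed.
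\item Take the smallest permitted $a_n$. The risk is then $\mathcal{O}(n^{-2\gamma/(2\gamma+1)})$ if $\beta_n$ is a constant bounding $|f_A|$, and $\mathcal{O}((\log n/n)^{2\gamma/(2\gamma+1)})$ if $\beta_n=4\sigma\sqrt{\log n}$.
\end{enumerate}

\section{Conclusions and Discussion}

Strong consistency and the convergence rates of the truncated estimator follow from the single inequality (\ref{key}). Its leading constant can be made close to one, so consistency needs nothing about the noise beyond the strong law of large numbers. Its remainder is of order $d/n$, so it also gives the rates.

Wavelets enter only through the dimension, nestedness and approximation properties of the spaces $V_J$. The proofs therefore apply to other series estimators with these properties. We have not tried to optimize the numerical constants.

\appendix

\section{Previous results on wavelets}\label{previous}

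We quote two deterministic facts, both for scaling functions as in Section \ref{wavelets}. Functions that agree almost everywhere are identified, which is harmless under (H1).

\subsection{Periodized spaces (Daubechies 1992)}
The space $V_0$ consists of the constants, and $V_J\subset V_{J+1}$ for $J\ge0$ \cite[Section 9.3]{Daub}.

\subsection{Approximation bound (H\"ardle et al.\ 1998)}
For $f\in W_\infty^{N+1}(\R)$, the function $K_Jf=\sum_{k\in\mathbb{Z}}\langle f,\phi_{Jk}\rangle\phi_{Jk}$ satisfies $\|K_Jf-f\|_\infty=\mathcal{O}(2^{-J(N+1)})$ \cite[Corollary 8.2]{HKPT}. The same corollary is quoted in \cite{SV}.

If $f$ has period one, the coefficients have period $2^J$ in $k$, so $K_Jf\in V_J$. Each $K_Jf$ is bounded, so the constant can be chosen to cover every $J\ge0$. This gives (\ref{approx}).

\section{Proof of Lemma 1.}\label{pfL}

Let $U_i\in\R^d$ list the values at $Z_i$ of the $d$ functions spanning $\mathcal{G}$, and let $U$ be a further independent copy. For $c\in\R^d$ put
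\[
Q(c)=(1-\eta)\,\E\min\{(c^TU)^2,\eta\},\qquad \rho(c)=1-\E e^{-(c^TU)^2},
\]
and define
\[
\Delta=\sup_{c\in\R^d}\Big\{(1-\eta)nQ(c)-\sum_{i=1}^n(c^TU_i)^2\Big\}\ge0.
\]
The expression in braces is continuous in $c$, so $\Delta$ is measurable. Taking for $c$ a coefficient vector of $\sqrt\eta\,g/b$ gives (\ref{key}). It remains to bound $\E e^\Delta$.

Let $m=d+\lfloor\eta n\rfloor$ and $k=n-m$. Since $(1-\eta)n\le k+d$ and $0\le Q\le1$, it is enough to prove
\begin{equation}\label{goal}
\E\sup_c\exp\Big\{kQ(c)-\sum_{i=1}^n(c^TU_i)^2\Big\}\le\eta^{-d}.
\end{equation}
This is obvious if $k\le0$, so let $k\ge1$. For a positive definite matrix $G$, write
\[
\omega_G(c)=\pi^{-d/2}(\det G)^{1/2}e^{-c^TGc},
\]
a centered Gaussian probability density on $\R^d$.

\subsubsection*{Part 1: The supremum is at most a Gaussian integral}

Let $t\in\R$, let $\zeta$ be a centered normal variable, and put $v=1/(1+2\E\zeta^2)\in(0,1]$. Completing the square, and using $v\le e^{v-1}$, $\eta\le\frac12$ and $e^{-x}\le1-x+x^2$ for $x\ge0$, we get
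\[
\E e^{-(t+\zeta)^2}=\sqrt v\,e^{-vt^2}\le e^{-(1-v)/2-vt^2}\le e^{-\min\{t^2,\eta\}}\le1-(1-\eta)\min\{t^2,\eta\}.
\]
Fix $G$ and $c$, and let $\xi$ have density $\omega_G$, independently of $U$. Conditionally on $U$, apply the last display with $t=c^TU$ and $\zeta=\xi^TU$. Averaging over $U$ gives $\E\rho(c+\xi)\ge Q(c)$. Now shift the variable of integration by $c$, and use Jensen's inequality and $\E\xi=0$:
\begin{equation}\label{jensen}
\int_{\R^d}e^{k\rho}\,\omega_G=\E\exp\{k\rho(c+\xi)-c^TGc-2c^TG\xi\}\ge\exp\{kQ(c)-c^TGc\}.
\end{equation}
The left side does not depend on $c$.

\subsubsection*{Part 2: Removing one observation at a time}

Fix $\tau>0$. For $s\le n$ let $G_s=\tau I+\sum_{i=1}^sU_iU_i^T$ and $q_s(c)=\E\,\omega_{G_s}(c)$. Each $q_s$ is a probability density.

Let $d<s\le n$, and put $h_i=U_i^TG_s^{-1}U_i$ for $i\le s$. Then
\[
\det(G_s-U_iU_i^T)=(1-h_i)\det G_s,\qquad\sum_{i=1}^sh_i=\operatorname{trace}(I-\tau G_s^{-1})\le d.
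\]
Both determinants are positive, so $0\le h_i<1$ and
\[
e^{-(c^TU_i)^2}\,\omega_{G_s-U_iU_i^T}(c)=\sqrt{1-h_i}\;\omega_{G_s}(c)\ge(1-h_i)\,\omega_{G_s}(c).
\]
The two factors on the left are independent, with means $1-\rho(c)\le e^{-\rho(c)}$ and $q_{s-1}(c)$. Averaging over $i\le s$ and taking expectations gives
\begin{equation}\label{recursion}
e^{-\rho(c)}q_{s-1}(c)\ge\Big(1-\frac ds\Big)q_s(c).
\end{equation}
Apply this for $s=m+1,\dots,n$ and integrate over $c$. Since $\int q_m=1$ and $m-d+1>\eta n$,
\[
\E\int_{\R^d}e^{k\rho}\,\omega_{G_n}=\int_{\R^d}e^{k\rho}q_n\le\prod_{s=m+1}^n\frac{s}{s-d}=\prod_{l=0}^{d-1}\frac{n-l}{m-l}\le\eta^{-d}.
\]
Together with (\ref{jensen}), this shows that $\E\sup_c\exp\{kQ(c)-c^TG_nc\}\le\eta^{-d}$. As $\tau\downarrow0$, the supremum increases to the one in (\ref{goal}), and monotone convergence completes the proof. \qed

\section{Proof of Theorem 1.}\label{pf1}

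For real $y,a$ and $\beta>0$,
\begin{equation}\label{clip}
(y-T_\beta a)^2\le\min\{(y-a)^2,4\beta^2\}+4y^2\mathbf{1}_{\{|y|>\beta\}}.
\end{equation}
Indeed, if $|y|\le\beta$, then $|y-T_\beta a|$ is at most $|y-a|$ and at most $2\beta$. Otherwise it is at most $2|y|$.

Fix $0<\eta\le\frac12$ and a function $u(\x)=\sum_ju_j(x_j)$ with all $u_j\in\bigcup_JV_J$. For all large $n$ we have $u\in\F_n$, so the residual sum of squares of $\hat f_{J(n)}$ is at most that of $u$. Apply Lemma 1 with $Z_i=(\X_i,Y_i)$ to the span of $\F_n$ and the coordinate $y$, so that $d=D_n+1$. Call the resulting variable $\Delta_n$, and take $g(\x,y)=y-\hat f_{J(n)}(\x)$ and $b=2\beta_n$. With (\ref{clip}), this gives
\begin{align*}
\sigma^2+\|f_{J(n)}-f_A\|^2&=\int\big(y-f_{J(n)}(\x)\big)^2dP\\
&\le\frac1{(1-\eta)^2}\Big[\frac1n\sum_{i=1}^n\big(Y_i-u(\X_i)\big)^2+\frac{4\beta_n^2\Delta_n}{\eta n}\Big]+4\int_{|y|>\beta_n}y^2\,dP.
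\end{align*}

The last integral tends to zero because $\E Y^2<\infty$. The sample average has mean $\sigma^2+\|u-f_A\|^2$, and converges to it almost surely by the strong law. By (\ref{tail}) and the Borel--Cantelli lemma, almost surely $\Delta_n\le(D_n+1)\log(e/\eta)+2\log n$ for all large $n$, and $\E\Delta_n$ obeys the same bound. So (\ref{new}) gives $\beta_n^2\Delta_n/n\to0$, almost surely and in mean.

Hence $\limsup_n\|f_{J(n)}-f_A\|^2$ (almost surely) and $\limsup_n\E\|f_{J(n)}-f_A\|^2$ are both at most
\[
\frac{\sigma^2+\|u-f_A\|^2}{(1-\eta)^2}-\sigma^2.
\]
By Section \ref{wavelets}, applied to each marginal of $\mu$, the norm $\|u-f_A\|$ can be made arbitrarily small. Letting it and $\eta$ tend to zero along a sequence proves both assertions. \qed

\section{Proof of Theorem 2.}\label{pf2}

Apply Lemma 1 with $Z_i=\X_i$ and $\eta=\frac12$ to the span of $\F_n$ and $f_A$, taking $g=\hat f_{J(n)}-f_A$ and $b=2\beta_n$. Since $|f_A|\le\beta_n$, inequality (\ref{clip}) with $y=f_A(\x)$ gives
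\[
\|f_{J(n)}-f_A\|^2\le\int\min\{g^2,4\beta_n^2\}\,d\mu\le4\|\hat f_{J(n)}-f_A\|_n^2+\frac{32\beta_n^2\Delta}{n}.
\]
By (\ref{tail}), $32\,\E\Delta\le32(D_n+1)\log(2e)\le110D_n$.

Let $\Pi$ be the orthogonal projection of $\R^n$ onto $\{(f(\X_i))_{i\le n}:f\in\F_n\}$, let $\mathbf{f}=(f_A(\X_i))_{i\le n}$, and let $\boldsymbol\epsilon$ be the vector of noise variables. The values of $g$ at the design points form the orthogonal sum $(\Pi\mathbf{f}-\mathbf{f})+\sigma\Pi\boldsymbol\epsilon$. Given the design, $|\Pi\boldsymbol\epsilon|^2$ has mean $\operatorname{trace}\Pi\le D_n$. Therefore
\[
\E\|\hat f_{J(n)}-f_A\|_n^2\le\E\min_{f\in\F_n}\|f-f_A\|_n^2+\frac{\sigma^2D_n}{n}\le\inf_{f\in\F_n}\|f-f_A\|^2+\frac{\sigma^2D_n}{n}.
\]
This proves (\ref{oracle}). Under (H3), the triangle inequality and (\ref{approx}) bound the infimum by $(pC_22^{-\gamma J(n)})^2$, which gives (\ref{risk}). \qed

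\section{Why smoothness must be read periodically.}\label{periodic}

This example is not used in the proofs. Let $p=1$, let the design be uniform, and let $f_A(x)=x-\frac12$. Take for $\phi$ a continuous, compactly supported Daubechies scaling function satisfying (\ref{wav}).

Rescale around the origin by $x=2^{-J}t$, with $|t|\le1$ and $J\ge1$. Each member of $V_J$ becomes a member of the space $S$ spanned on $[-1,1]$ by the integer translates of $\phi$. The periodic extension of $f_A$ becomes $s_J(t)=2^{-J}t-\frac12\operatorname{sign}t$, which tends uniformly to a step function. The space $S$ is finite-dimensional, hence closed under convergence in measure, and its members are continuous. So there is $c_0>0$ such that
\[
\inf_{w\in S}\int_{-1}^1\min\{(w-s_J)^2,\tfrac14\}\,dt\ge c_0\qquad\text{for all large }J.
\]
If $\beta\ge1$, then $(T_\beta w-s_J)^2\ge\min\{(w-s_J)^2,\frac14\}$, because $|s_J|\le\frac12$. Thus $\|f_{J(n)}-f_A\|^2\ge c_02^{-J(n)}$ for every sample, once $J(n)$ is large and $\beta_n\ge1$.

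For $2^{J(n)}\asymp n^{1/(2\gamma+1)}$ and $\beta_n=\log n$, which satisfy (\ref{old}), the risk is therefore at least of order $n^{-1/(2\gamma+1)}$. Under the non-periodic reading, \cite[Theorem 2]{SV} would bound it by $\mathcal{O}(n^{-2\gamma/(2\gamma+1)}\log^3n)$, a contradiction.

\end{document}
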